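# The inherent scale of MBO methods for modularity optimisation

Claude

*Autonomous unpublished manuscript*

**Keywords:** modularity; MBO scheme; community detection; log-concave measures; propeller problem

**2020 Mathematics Subject Classification:** 62H30 (Primary); 52A40, 60E15, 65K10, 91C20 (Secondary)

**Abstract**

Merriman–Bence–Osher (MBO) schemes for modularity optimisation are often started with hundreds of labels and end with only a few non-empty clusters. Li, van Gennip and John [17] observed this and suggested that the schemes have an inherent scale. We prove that they do whenever the spectral embedding of the graph is distributed as a mixture of $r$ log-concave laws. Every stable state then has at most $e^{Cr^2}$ clusters, with $C$ an absolute constant. The bound does not depend on the number of labels, the number of eigenvectors, the time step, or the weights, shapes and positions of the components. We also show that a randomly initialised scheme almost surely does not converge to a state with more clusters. For Gaussian mixtures the scheme always converges, and the bound carries over to large graphs. If the Gaussian components share their covariance, then $O_\varepsilon(r)$ clusters carry all but a fraction $\varepsilon$ of the energy, and this order is optimal.

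## 1. Introduction

Community detection seeks a partition of the nodes of a network into well-connected groups. Usually the number of groups is not known in advance. One attraction of modularity optimisation is that this number is part of the answer.

Hu *et al.* [11], Boyd *et al.* [6] and Li *et al.* [17] approach modularity optimisation with variants of the MBO scheme [18]. Each node first receives one of $K$ labels at random. The scheme then alternates between linear dynamics, computed from $m$ eigenvectors, and thresholding. Labels may die out, so $K$ is only an upper bound on the number of clusters.

In practice almost all labels die. On the MNIST data, with $K=764$ and $m=130$, the modularity MBO (MMBO) scheme of [17] returns about 20 clusters. On an image with three classes, with $K=m=168$, it returns about 7 [17, Tables 6 and 15]. The Louvain method finds 764 and 168 clusters on the same data. Li *et al.* suggest that MBO methods have an inherent scale, and leave its study open [17, Section 8].

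The existing theory does not explain this. The scheme has a Lyapunov functional (Esedoḡlu and Otto [8], van Gennip *et al.* [25]). Its large-data limits for a given number of classes are studied by Laux and Lelmi [13, 14]. After spectral truncation, the Lyapunov functional is the vector-partitioning objective of Newman [20], whose global maximum needs at most $m+1$ clusters. For a standard Gaussian embedding, maximising it is the propeller problem of Khot and Naor [12]. There, three clusters are optimal in dimension three by Heilman *et al.* [10], and a proof in all dimensions has been announced in [21]; see also Heilman [9]. These bounds concern global maximisers, which the scheme need not find. Even for a Gaussian embedding, it has steady states with arbitrarily many clusters.

### 1.1. Contributions

We bound the number of clusters that the scheme itself produces. Our hypothesis concerns the distribution of the rows of the eigenvector matrix. We assume that, for large graphs, it approaches a mixture of $r$ log-concave laws. Gaussian mixtures are the standard asymptotic description of spectral embeddings in block models and spiked models; see Agterberg and Cape [2] and Lebeau *et al.* [15].

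The results are as follows:

- every stable state has at most $N_r=\lfloor e^{C_0r^2}\rfloor$ clusters, where $C_0$ is an absolute constant (Theorem 4.4);
- for Gaussian components with a common covariance, $C(\varepsilon)r$ clusters carry all but a fraction $\varepsilon$ of the energy of a stable state (Theorem 4.6);
- for almost every initial condition, the limiting scheme does not converge to an unstable state with three or more clusters (Theorem 5.2);
- on large graphs whose embeddings approach any mixture of $r$ non-degenerate Gaussians, the randomly initialised MMBO scheme puts all but a vanishing fraction of the nodes into $N_r$ clusters, however large $K$ and $m$ are (Theorem 5.4).

The mechanism is that the score of a cluster is proportional to its volume, so a cluster that gains nodes attracts further nodes. Stability limits how many nodes a cluster can gain when its score is raised. We show that only boundedly many clusters can obey this limit, in any dimension. The main difficulty is that the clusters may have very different sizes.

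Our constants are far too large to predict the counts in [17], and we do not verify the hypothesis for the data sets used there. In Theorem 5.4, the size of the graph tends to infinity before the number of iterations does.

### 1.2. Paper outline

Section 2 recalls the scheme and some facts about log-concave measures. Section 3 rewrites the scheme in terms of the first moments of the clusters. We count the clusters of stable states in Section 4 and treat random initial conditions in Section 5. Section 6 gives two examples and Section 7 lists open questions. Appendix A contains a deferred proof.

**Notation.** Throughout, $m\ge3$ and $K\ge2$. We write $|\cdot|$ for the Euclidean norm and $\mathbb S$ for the unit sphere of $\mathbb R^m$. For a set $A$, $|A|$ is the surface measure of $A\cap\mathbb S$. In Sections 3 and 5, the positive constants $c,C$ may depend on the limiting measure and on $K$. The constants in Section 4 do not.

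## 2. Mathematical preliminaries

### 2.1. Graphical framework and the MMBO scheme

Consider a connected graph on $n$ nodes with symmetric non-negative weights $W=(\omega_{ij})$; loops are allowed. Let $d_i$ be the degrees, $D=\operatorname{diag}(d_i)$, $\mathrm{vol}=\sum_id_i$ and $\pi_i=d_i/\mathrm{vol}$. With the Newman–Girvan null model and resolution $\gamma>0$, the modularity of a partition $\{A_k\}$ is

$$\sum_k\Big(\frac1{\mathrm{vol}}\sum_{i,j\in A_k}\omega_{ij}-\gamma\,\pi(A_k)^2\Big).$$

Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $L=I-D^{-1}W$. Choose eigenvectors $\xi_0=1,\xi_1,\dots$ that are orthonormal for $\langle u,v\rangle_\pi=\sum_i\pi_iu_iv_i$. Let $\Pi$ be the orthogonal projection onto the constants. We study the random walk operator of [17],

$$L_{\rm mix}=L_{W_{\rm rw}}+\gamma Q_{P_{\rm rw}}=L+\gamma(I+\Pi).$$

Its eigenvalues are $2\gamma$ on $\xi_0$ and $\lambda_j+\gamma$ on $\xi_j$ for $j\ge1$. We assume $\lambda_m<\gamma$, so that its $m$ leading eigenvectors are $\xi_1,\dots,\xi_m$. For $\gamma=1$, this says that $W$ has more than $m$ positive eigenvalues.

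A partition is encoded by the columns $U_{*k}=2\cdot\mathbf 1_{A_k}-1$. The linear step is

$$U_{*k}\longmapsto\sum_{j=1}^m\alpha_j\langle\xi_j,U_{*k}\rangle_\pi\,\xi_j.\tag{1}$$

Here $\alpha_j=e^{-\tau(\lambda_j+\gamma)}$ in [17, Algorithm 1], and $\alpha_j=(1+\tau(\lambda_j+\gamma)/N_t)^{-N_t}$ in [17, Algorithm 2]. The threshold step gives each node a label with the largest score. We use only that $\alpha_j>0$. The random walk form of the method of Boyd *et al.*, whose operator is $L+2\gamma\Pi$, is therefore covered as well.

### 2.2. Log-concave measures

All log-concave measures in this paper have densities. Log-concavity is preserved by restriction to convex sets and by taking marginals. Moreover, for non-empty Borel sets $B_0,B_1$ and $\varepsilon\in[0,1]$, a log-concave measure $\nu$ satisfies

$$\nu\big((1-\varepsilon)B_0+\varepsilon B_1\big)\ge\nu(B_0)^{1-\varepsilon}\nu(B_1)^\varepsilon;\tag{2}$$

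see Prékopa [22]. If a random variable $Y\ge0$ has a log-concave density and mean $y$, then, by Barlow and Proschan [3, Chapter 4],

$$\mathbb EY^2\le2y^2,\qquad\mathbb P(Y\ge s)\ge e^{-s/y}\quad(0\le s\le y).\tag{3}$$

## 3. Reformulation of the MMBO scheme

### 3.1. Cluster moments

Define the spectral embedding $x_i=(\sqrt{\alpha_j}\,\xi_j(i))_{j=1}^m$ and the centred measure $\mu_n=\sum_i\pi_i\delta_{x_i}$. By (1), the score of label $k$ at node $i$ is $2\langle z_k,x_i\rangle$, where

$$z_k=\sum_{i\in A_k}\pi_ix_i.$$

The scheme thus sees the graph only through $\mu_n$. In this form it is essentially the vector-partitioning heuristic of Zhang and Newman [26]. We now replace $\mu_n$ by a limiting measure.

**Definition 3.1.** A *cloud* is a centred probability measure $\mu$ on $\mathbb R^m$ with a continuous, exponentially decaying density $\varphi$ such that $\varphi(0)>0$. It is an *$r$-cloud* if $\mu=\sum_{a=1}^r\vartheta_a\nu_a$ with $\vartheta_a>0$ and log-concave probability measures $\nu_a$.

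Invertible linear maps preserve $r$-clouds. The hypothesis is therefore a property of the eigenvectors, and is not affected by the choice of the $\alpha_j$.

Let $\mathcal Z=\{z\in(\mathbb R^m)^K:\sum_kz_k=0\}$. For $z\in\mathcal Z$, put

$$f_k(x)=\langle z_k,x\rangle,\qquad h=\max_kf_k,\qquad A_k=\{f_k=h\},\qquad\Phi(z)=\int h\,d\mu.$$

The cells $A_k$ are convex cones. Since the $f_k$ sum to zero,

$$|f_k|\le Kh.\tag{4}$$

We call $z$ *proper* if $z\ne0$ and its non-zero entries are distinct. For proper $z$, one iteration of the scheme is the map

$$T(z)=(T_k(z))_{k=1}^K,\qquad T_k(z)=\int_{A_k}x\,d\mu(x).$$

Note that $T(sz)=T(z)$ for $s>0$. The *orbit* of $z^0$ is the sequence $z^{t+1}=T(z^t)$, and a *steady state* is a proper fixed point of $T$.

For a cone $A$ and a positively 1-homogeneous function $F$, polar coordinates give

$$\int_AF\,d\mu=\int_{A\cap\mathbb S}F\tilde\varphi\,d\theta,\qquad\tilde\varphi(\theta)=\int_0^\infty s^m\varphi(s\theta)\,ds\in[c,C].\tag{5}$$

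Part (c) of the next lemma is the usual energy inequality of [8, 25].

**Lemma 3.2.** *Let $\mu$ be a cloud and let $z$ be proper.*

*(a) The cells partition $\mathbb R^m$ up to null sets, $T$ is continuous at $z$, and $\nabla\Phi(z)=T(z)$. We have $T_k(z)\ne0$ if and only if $z_k$ is a vertex of $\operatorname{conv}\{z_1,\dots,z_K\}$. The origin is not a vertex.*

*(b) The state $T(z)$ is proper, and $|T_k(z)-T_l(z)|\ge c\,(|T_k(z)|+|T_l(z)|)^2$ for $k\ne l$.*

*(c) With $\Psi(z)=\Phi(z)-\frac12|z|^2$, we have $\Psi(T(z))\ge\Psi(z)+\frac12|T(z)-z|^2$.*

*(d) If an orbit converges, then its limit is a steady state.*

*Proof.* (a) By (4), $h>0$ almost everywhere. Hence the maximising label is almost everywhere unique, and dominated convergence gives the first sentence. The cell $A_k$ has positive measure exactly when $z_k$ is a vertex, and then $\langle T_k(z),z_k\rangle=\int_{A_k}h\,d\mu>0$. The origin is the average of entries that are not all equal, so it is not a vertex.

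(b) If $z_k=z_l$, then both are zero and there is nothing to prove. Otherwise let $v=(z_k-z_l)/|z_k-z_l|$. Then

$$\langle T_k(z)-T_l(z),v\rangle=\int_{A_k\cup A_l}|\langle v,x\rangle|\,d\mu.\tag{6}$$

The band $\{\theta\in\mathbb S:|\langle v,\theta\rangle|\le s\}$ has measure at most $Cs$. By (5), the right-hand side of (6) is therefore at least $c|A_k\cup A_l|^2$. Also $|T_k(z)|+|T_l(z)|\le C|A_k\cup A_l|$. This proves the inequality. Since $\mu$ is centred, $T(z)\in\mathcal Z$, and $T(z)\neq0$ by (a).

(c) This follows from $\Phi(z)=\langle z,T(z)\rangle$ and $\Phi(T(z))\ge\sum_k\int_{A_k}\langle T_k(z),x\rangle\,d\mu=|T(z)|^2$.

(d) The same two relations give $|z^t|^2\le\langle z^t,z^{t+1}\rangle$ for $t\ge1$. Thus $|z^t|$ is non-decreasing for $t\geq1$, and the limit is non-zero. It is proper by (b) and fixed by (a). □

### 3.2. Stable states

For a set $J$ of at least two labels, let $T^J$ be the map on $(\mathbb R^m)^J$ defined like $T$, using only the labels in $J$. It is invariant under a common translation of the entries.

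**Lemma 3.3.** *Suppose the points $z_k$, $k\in J$, are distinct and no three are collinear. Then $T^J$ is $C^1$ near $(z_k)_{k\in J}$. Its derivative $H$ is symmetric, and*

$$\langle w,Hw\rangle=\sum_{k<l}\frac1{|z_k-z_l|}\int_{A_k\cap A_l}\langle w_k-w_l,x\rangle^2\,\varphi\,dS,\tag{7}$$

*where the cells are those of $T^J$ and $dS$ is $(m-1)$-dimensional measure.*

*Proof.* The hyperplanes $\{f_k=f_l\}$, $l\ne k$, that bound $A_k$ are distinct. Under the perturbation $w$, the one with index $l$ moves outwards with normal velocity $\langle w_k-w_l,x\rangle/|z_k-z_l|$. Hence

$$(Hw)_k=\sum_{l\ne k}\frac1{|z_k-z_l|}\int_{A_k\cap A_l}x\,\langle w_k-w_l,x\rangle\,\varphi\,dS,$$

which gives (7). Two of these hyperplanes meet in a $dS$-null set, so the integrals are continuous in $z$ by dominated convergence. □

The *clusters* of a steady state $z$ are the labels in $J=\{k:z_k\ne0\}$. The corresponding entries are vertices of a polytope, so Lemma 3.3 applies. The *energy* of cluster $k$ is

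$$|z_k|^2=\int_{A_k}h\,d\mu.\tag{8}$$

**Definition 3.4.** A steady state is *stable* if no eigenvalue of its matrix $H$ exceeds 1.

This is the second-order necessary condition for a local maximum of $\Psi$. Such conditions are a standard tool for Gaussian partitions; see, for example, Milman and Neeman [19]. Define a measure on the boundary of $A_k$ by

$$d\beta_k=\sum_{l\in J\setminus\{k\}}\frac{\varphi\,dS|_{A_k\cap A_l}}{|z_k-z_l|}.$$

Perturbing a single entry in (7) shows that a stable state satisfies

$$\int\langle v,x\rangle^2\,d\beta_k\le|v|^2\qquad(k\in J,\ v\in\mathbb R^m).\tag{9}$$

## 4. The number of clusters in a stable state

In this section we fix a steady state and discard the labels outside $J$. The *deficit* of label $k$ is $g_k=h-f_k$. It is convex and non-negative, and it vanishes exactly on $A_k$.

### 4.1. Anchored clusters

Let $\nu$ be a log-concave probability measure and put $p_k=\nu(A_k)$. If $p_k>0$, define

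$$h_k=\frac1{p_k}\int_{A_k}h\,d\nu>0,\qquad G_k(s)=\int_{\{g_k\le s\}}(f_k)_+^2\,d\nu\quad(s\ge0).$$

The function $(x,s)\mapsto\mathbf 1_{\{g_k(x)\le s\}}(f_k(x))_+^2$ is log-concave. Hence so is $G_k$, and its right derivative at zero exists in $[0,\infty]$. We say that $k$ is *anchored* in $\nu$ if

$$p_k>0\qquad\text{and}\qquad G_k'(0+)\le p_kh_k.$$

**Lemma 4.1.** *Each cluster of a stable state of an $r$-cloud is anchored in at least one component $\nu_a$.*

*Proof.* By the coarea formula, (9) with $v=z_k$, and (8),

$$\lim_{s\downarrow0}\frac1s\int_{\{0<g_k\le s\}}(f_k)_+^2\,d\mu=\int f_k^2\,d\beta_k\le|z_k|^2=\sum_a\vartheta_a\int_{A_k}h\,d\nu_a.$$

Components with $\nu_a(A_k)=0$ contribute nothing on the right and a non-negative amount on the left. The inequality must therefore hold for one of the other components separately. □

An anchored cell cannot gain much mass when its score is increased, either additively or multiplicatively. For the second statement, define the convex cone

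$$A_k^+=\{6g_k\le f_k\}=\{7g_k\le h\}\supset A_k.$$

**Lemma 4.2.** *If $k$ is anchored in $\nu$, then*

*(a) $\nu(g_k\le s)\le p_k\exp(8+8s/h_k)$ for all $s\ge0$;*

*(b) $\nu(A_k^+)\le Mp_k$, where $M=e^{17}$.*

*Proof.* Jensen's inequality and (3) give $p_kh_k^2\le G_k(0)\le2p_kh_k^2$. The concave function $\log G_k$ thus has slope at most $1/h_k$ at zero, and so

$$G_k(s)\le2p_kh_k^2\,e^{s/h_k}.\tag{10}$$

(a) Let $B_0=A_k\cap\{f_k\ge h_k\}$, $B_1=\{g_k\le s\}$ and $\varepsilon=h_k/(2(h_k+s))$. By (3), $\nu(B_0)\ge p_k/e$. Since $h\ge0$, we have $f_k\ge-s$ on $B_1$. On $(1-\varepsilon)B_0+\varepsilon B_1$ we therefore have $f_k\ge h_k/2$ and $g_k\le\varepsilon s\le h_k/2$. By (2) and (10),

$$\frac{h_k^2}4\Big(\frac{p_k}e\Big)^{1-\varepsilon}\nu(B_1)^\varepsilon\le G_k(h_k/2)\le2e^{1/2}p_kh_k^2.$$

Hence $(\nu(B_1)/p_k)^\varepsilon\le8e^{3/2}\le e^4$, which is (a).

(b) Let $\psi$ be the density of the image of $\nu|_{A_k^+}$ under $f_k$. It is log-concave. By Markov's inequality on $A_k$, $\int_0^{2h_k}\psi\ge p_k/2$. So $\psi(u_1)\ge p_k/(4h_k)$ for some $u_1\in[0,2h_k]$.

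On $A_k^+\cap\{f_k\le6h_k\}$ we have $g_k\le h_k$. By (a), this set has measure at most $e^{16}p_k$. By (10),

$$\int_{3h_k}^{6h_k}u^2\psi(u)\,du\le2e\,p_kh_k^2.$$

Thus $\psi(u_2)\le2ep_k/(63h_k)\le\psi(u_1)/e$ for some $u_2\in[3h_k,6h_k]$. Log-concavity now gives $\psi(u)\le\psi(u_2)e^{-(u-u_2)/(6h_k)}$ for $u\ge u_2$. The mass beyond $6h_k$ is therefore at most $6h_k\psi(u_2)\le p_k$. □

### 4.2. Counting anchored clusters

The masses $p_l$ and heights $h_l$ may range over arbitrarily many scales. To compare the cells, we contract them towards one light cell $A_k$ until their heights are at most a fixed multiple of $h_k$. By (2), each contracted cell still has mass of order at least $p_k$. Lemma 4.2(b) keeps the contracted cells almost disjoint, while Lemma 4.2(a) limits the room available to them.

**Lemma 4.3.** *Let $\Lambda\ge1$. Suppose that $q$ labels are anchored in $\nu$ and that the sum of their deficits is everywhere at most $\Lambda qh$. Then $q\le e^{C_1\Lambda^2}$, where $C_1$ is an absolute constant.*

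*Proof.* Number these labels $1,\dots,q$ so that $p_1\le\dots\le p_q$. Write $\mathbb E_l$ for the mean under $\nu(\,\cdot\mid A_l)$, and put

$$c_{lj}=\frac{\mathbb E_l\,g_j}{h_l},\qquad n_l(x)=\#\{j\le l:x\in A_j^+\}.$$

By assumption, $\sum_jc_{lj}\le\Lambda q$ for each $l$. The cells are disjoint up to null sets, so Lemma 4.2(b) gives

$$\sum_l\mathbb E_l\,n_l=\sum_j\sum_{l\ge j}\frac{\nu(A_l\cap A_j^+)}{p_l}\le\sum_j\frac{\nu(A_j^+)}{p_j}\le Mq.$$

*Choice of the light cell.* Since $\sum_{l,j}c_{lj}\le\Lambda q^2$, there is a $k\le\lceil q/2\rceil$ with $\sum_lc_{lk}\le2\Lambda q$. Each of the conditions

$$c_{kl}\le12\Lambda,\qquad c_{lk}\le24\Lambda,\qquad\mathbb E_l\,n_l\le12M$$

fails for at most $q/12$ indices $l$. At least $q/2$ indices satisfy $l\ge k$. Hence the set $\mathcal L$ of indices $l\ge k$ that satisfy all three conditions has at least $q/4$ elements.

*Contraction.* For $l\in\mathcal L$, let

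$$B_l=A_k\cap\{g_l\le24\Lambda h_k\},\qquad B_l'=A_l\cap\{h\ge h_l/4,\ g_k\le96\Lambda h_l,\ n_l\le48M\}.$$

Markov's inequality and (3) give $\nu(B_l)\ge p_k/2$ and $\nu(B_l')\ge p_l/4\ge p_k/4$. Put

$$\Theta=1344\Lambda,\qquad\varepsilon_l=\min\{1,\Theta h_k/h_l\},\qquad S_l=(1-\varepsilon_l)B_l+\varepsilon_lB_l'.$$

By (2) and the convexity of $g_k$,

$$\nu(S_l)\ge p_k/4,\qquad S_l\subset\{g_k\le96\Lambda\Theta h_k\}.\tag{11}$$

*Bounded overlap.* The sets $S_l$ with $\varepsilon_l=1$ lie in different cells, so they are disjoint up to null sets. Now consider only the indices with $\varepsilon_l<1$. Suppose that $y$ lies in one of their sets, and let $l$ be the largest such index. Write $y=(1-\varepsilon_l)x+\varepsilon_lx'$ with $x\in B_l$ and $x'\in B_l'$.

Let $j$ be any of these indices with $y\in S_j$. Convexity gives $g_j(y)\le24\Lambda h_k$. Since $x'\in A_l$,

$$\varepsilon_l\,g_j(x')=(f_l-f_j)(y)-(1-\varepsilon_l)(f_l-f_j)(x)\le g_j(y)+g_l(x)\le48\Lambda h_k.$$

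On the other hand, $\varepsilon_lh(x')\ge\Theta h_k/4=7\cdot48\Lambda h_k$. Hence $x'\in A_j^+$. The number of such $j$ is therefore at most $n_l(x')\le48M$.

Thus almost every point lies in at most $48M+1$ of the sets $S_l$. By (11) and Lemma 4.2(a),

$$\frac q4\cdot\frac{p_k}4\le(48M+1)\,p_k\exp(8+768\Lambda\Theta).$$

This proves the lemma. □

**Theorem 4.4.** *There is an absolute constant $C_0\ge1$ such that every stable state of every $r$-cloud has at most $N_r=\lfloor e^{C_0r^2}\rfloor$ clusters, for all $m$ and $K$.*

*Proof.* Let $N$ be the number of clusters. By Lemma 4.1, some component anchors $q\ge N/r$ of them. Deficits are non-negative and the forms $f_k$ sum to zero. The deficits of these $q$ labels therefore sum to at most

$$\sum_{k\in J}g_k=Nh\le rqh.$$

Lemma 4.3 with $\Lambda=r$ gives $N\le rq\le re^{C_1r^2}$. □

**Remark 4.5.** Stability cannot be dropped. For the standard Gaussian and any $2\le N\le K$, a partition of a plane into $N$ equal sectors, extended orthogonally, gives a steady state.

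The theorem also covers an arbitrary centred bounded signal $S$ observed as $X=S+\xi$, with independent standard Gaussian noise $\xi$. The Hessian of the log-density of $X$ is $\operatorname{Cov}(S\mid X)-I$, which is negative semidefinite if $S$ lies in a unit ball. One may thus take $r$ to be the number of unit balls needed to cover the support of $S$.

### 4.3. Gaussian mixtures with a common covariance

If the clusters are weighted by their energies (8), then for these mixtures the dependence on $r$ is linear.

**Theorem 4.6.** *For each $\varepsilon\in(0,1)$ there is a constant $C(\varepsilon)$, depending only on $\varepsilon$, with the following property. Let $\mu$ be a centred mixture of $r$ Gaussians $\nu_a$ with a common positive definite covariance $\Sigma$. Then in every stable state, some set of at most $C(\varepsilon)r$ clusters carries at least a fraction $1-\varepsilon$ of the total energy $E=\sum_k|z_k|^2=\int h\,d\mu$.*

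*Proof.* Dilating $\mu$ does not affect stability, so assume that the largest eigenvalue of $\Sigma$ is 1. Let $u$ be a corresponding unit eigenvector and put $y(x)=\langle u,x\rangle$. By (9) and the Cauchy–Schwarz inequality, $\int h|y|\,d\beta_k\le|z_k|$. Multiply by $|z_k|$, sum over $k$, and use $|z_k|+|z_l|\ge|z_k-z_l|$. This gives

$$\sum_{k<l}\int_{A_k\cap A_l}h|y|\,\varphi\,dS\le E.\tag{12}$$

Since $\mu$ is centred, $E\ge\int(f_k)_+\,d\mu=\frac12\int|f_k|\,d\mu\ge|\Sigma^{1/2}z_k|/\sqrt{2\pi}$. Hence

$$|\Sigma^{1/2}z_k|\le3E\quad\text{for all }k.\tag{13}$$

Let $\mathcal I(p)$ be the standard normal density at the $p$-quantile. It is concave, and $\mathcal I(p)/p\to\infty$ as $p\downarrow0$. The Gaussian isoperimetric inequality [5] says that a set of standard Gaussian measure $p$ has Gaussian perimeter at least $\mathcal I(p)$. Together with the coarea formula, it yields

$$\frac{\mathcal I(p)}p\int F\,d\nu_a\le\int|\Sigma^{1/2}\nabla F|\,d\nu_a\tag{14}$$

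whenever $F\ge0$ has locally bounded variation and $\nu_a(F>0)\le p$. The right-hand side is understood as a weighted total variation.

Call $k$ *minor* if $\nu_a(A_k)\le p$ for every $a$. At most $r/p$ clusters are not minor. Apply (14) to $F=h\min\{|y|,1\}\mathbf 1_{A_k}$ for each minor $k$, and sum over $k$ and $a$ with weights $\vartheta_a$. By (12), the jumps contribute at most $2E$. Inside $A_k$ we have $|\Sigma^{1/2}\nabla F|\le3E+h$ by (13), so the interiors contribute at most $4E$. Therefore

$$\sum_{k\text{ minor}}\int_{A_k}h\min\{|y|,1\}\,d\mu\le\frac{6p}{\mathcal I(p)}E.$$

Let $\delta\in(0,1)$. Then $\nu_a(|y|<\delta)\le\delta$. By (13) and the Gaussian Poincaré inequality, the variance of $h$ under $\nu_a$ is at most $9E^2$. The Cauchy–Schwarz inequality thus gives $\int_{\{|y|<\delta\}}h\,d\mu\le(\delta+3\sqrt\delta)E$. Altogether,

$$\sum_{k\text{ minor}}|z_k|^2\le\Big(4\sqrt\delta+\frac{6p}{\delta\,\mathcal I(p)}\Big)E.$$

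Choose $\delta=\varepsilon^2/64$, and then $p$ so small that the second term in parentheses is at most $\varepsilon/2$. □

## 5. MBO dynamics from random initial conditions

Smooth local diffeomorphisms avoid unstable fixed points from almost every starting point; Lee *et al.* [16] use this to analyse first-order optimisation methods. We follow the same plan, but two obstacles arise. The map $T$ loses dimensions, in particular whenever a label dies. It also need not be smooth at a limit in which some clusters have shrunk to zero. Lemma 5.1 deals with the first obstacle and Theorem 5.2 with the second.

### 5.1. Negligible sets

For a set $I$ of at least two labels, let $\mathcal Z_I=\{z\in\mathcal Z:z_k=0\text{ for }k\notin I\}$. A Borel set $\mathcal N\subset\mathcal Z$ is *negligible* if it is invariant under positive dilations and $\mathcal N\cap\mathcal Z_I$ is Lebesgue-null in $\mathcal Z_I$ for every such $I$.

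**Lemma 5.1.** *If $\mathcal N$ is negligible, then so is $T^{-1}(\mathcal N)$.*

*Proof.* Dilation invariance is clear. For almost every $z\in\mathcal Z_I$, any $m+1$ or fewer of the points $z_k$, $k\in I$, are affinely independent. Their convex hull is then a simplex or a simplicial $m$-polytope. Its set $J$ of vertex labels is constant on a neighbourhood $O$ of $z$ in $\mathcal Z_I$. On $O$, the map $T$ is given by $T^J$ and takes values in $\mathcal Z_J$.

Suppose $Hw=0$. For every edge $kl$ of the polytope, $A_k\cap A_l$ is a cone with non-empty interior in $(z_k-z_l)^\perp$. Since $\varphi>0$ near the origin, (7) gives $w_k-w_l=s_{kl}(z_k-z_l)$ for some scalar $s_{kl}$. The three scalars around a triangular face must agree. As $m\ge3$, every two-dimensional face is a triangle, and any two edges are joined by a chain of such faces. So all the $s_{kl}$ are equal. (This is the classical argument for the indecomposability of simplicial polytopes; see Shephard [23].)

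The kernel of $H$ is thus spanned by the translations and $(z_k)_{k\in J}$. Its range, which is also the range of the derivative of $T$ on $\mathcal Z_I$, is $\{w\in\mathcal Z_J:\langle w,z\rangle=0\}$. This hyperplane does not contain $T(z)$, because $\langle T(z),z\rangle=\Phi(z)>0$. After shrinking $O$, the map $(s,z)\mapsto sT(z)$ is therefore a $C^1$ submersion from $(0,\infty)\times O$ to $\mathcal Z_J$. The preimage of $\mathcal N$ under it is null, and equals $(0,\infty)\times(O\cap T^{-1}(\mathcal N))$. Countably many such neighbourhoods cover almost all of $\mathcal Z_I$. □

### 5.2. Unstable states are avoided

**Theorem 5.2.** *Let $\mu$ be a cloud. For Lebesgue-almost every $z^0\in\mathcal Z$, the orbit of $z^0$ does not converge to an unstable steady state with three or more clusters. In particular, if $\mu$ is an $r$-cloud, then for almost every $z^0$ the limit of the orbit, if it exists, has at most $N_r$ clusters.*

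*Proof.* Fix an unstable steady state $z^*$ whose set $J$ of clusters has at least three elements. Let $B\subset\mathcal Z$ be the open ball of small radius $\eta$ about $z^*$. Constants may depend on $z^*$ but not on $\eta$. In this proof all cells and level sets are intersected with $\mathbb S$.

*Step 1: small clusters are thin.* Two entries of $z^*$ are linearly independent. By (4), for $z\in B$ the projection of $\{h\le s\}$ onto the plane spanned by the corresponding entries of $z$ lies in a disc of radius $Cs$. This plane contains a unit vector orthogonal to any given unit vector $v$. Since $m\ge3$, it follows that

$$|\{h\le s\}|\le Cs^2,\qquad|\{h\le s,\ |\langle v,\theta\rangle|\le s'\}|\le Css'.\tag{15}$$

If $k,l\notin J$, then $A_k\cup A_l\subset\{h\le\eta\}$. Using (15) in (6) improves the constant in Lemma 3.2(b), for such labels, to $2c_1/\eta$ with some $c_1>0$.

Let $\mathcal S$ be the set of proper $z\in B$ whose whole orbit stays in $B$ and which satisfy

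$$|z_k-z_l|\ge\frac{c_1}\eta\,(|z_k|+|z_l|)^2\qquad(k,l\notin J,\ k\ne l).\tag{16}$$

Then $T(\mathcal S)\subset\mathcal S$.

*Step 2: comparison of two orbits.* Let $z,\tilde z\in\mathcal S$. Put

$$\delta_k=|z_k-\tilde z_k|,\qquad e_k=\max\{|z_k|,|\tilde z_k|\},\qquad w=(z_k-\tilde z_k)_{k\in J},\qquad\Delta=\sum_{k\notin J}e_k\delta_k.$$

Primes denote the same quantities for $T(z)$ and $T(\tilde z)$. Let $H$ be the matrix of $z^*$. We claim that

$$\Delta'\le C\eta(\Delta+|w|),\qquad|w'-Hw|\le C\Delta+o(1)|w|,\tag{17}$$

where $o(1)$ tends to zero with $\eta$, uniformly in $z$ and $\tilde z$.

Let $k\ne l$. On $A_k\cap\tilde A_l$ we have $h\le e_k$ and $\tilde h\le e_l$. Moreover, both $|f_k-f_l|$ and $|\tilde f_k-\tilde f_l|$ are at most $\delta_k+\delta_l$ there. The set is null if $e_ke_l=0$. Otherwise (15) gives

$$|A_k\cap\tilde A_l|\le C\,\frac{\min\{e_k,e_l\}\,(\delta_k+\delta_l)}{\max\{|z_k-z_l|,|\tilde z_k-\tilde z_l|\}}.$$

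If exactly one of $k,l$ lies in $J$, the denominator is bounded below. If neither does, we use (16). This yields

$$|A_k\cap\tilde A_l|\le\begin{cases}C(\Delta+\eta|w|)&\text{if exactly one of }k,l\text{ is in }J,\\[2pt] C\eta\Delta/\max\{e_k,e_l\}^2&\text{if }k,l\notin J.\end{cases}\tag{18}$$

Now let $k\notin J$. By (15), $e_k'\le Ce_k^2$. Also

$$\delta_k'\le C\sum_{l\ne k}\big(|A_k\cap\tilde A_l|+|A_l\cap\tilde A_k|\big).$$

Multiplying these bounds and using (18) proves the first part of (17).

For $k\in J$, write $A_k^J$ for the cells of $T^J$ and let $\Omega=\bigcup_{l\notin J}A_l$. By (5),

$$T_k(z)=T_k^J\big((z_l)_{l\in J}\big)-\int_{A_k^J\cap\Omega}\theta\,\tilde\varphi(\theta)\,d\theta.$$

When $z$ is replaced by $\tilde z$, the domain of integration changes only within

$$(\Omega\triangle\tilde\Omega)\ \cup\ \big(\Omega\cap(A_k^J\triangle\tilde A_k^J)\big).$$

The first set has measure at most $C(\Delta+\eta|w|)$, by (18). On the second, $h\le\eta$ and $|f_k-f_l|\le2|w|$ for some $l\in J\setminus\{k\}$. Its measure is thus at most $C\eta|w|$, by (15). Since $T^J$ is $C^1$, the second part of (17) follows.

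*Step 3: an expanding cone.* The matrix $H$ is positive semidefinite, with largest eigenvalue $\lambda>1$. Let $\lambda_-<\lambda$ be its next largest eigenvalue, and let $P$ be the orthogonal projection onto the eigenspace of $\lambda$. Suppose that

$$|w-Pw|\le|Pw|,\qquad\Delta\le\sqrt\eta\,|Pw|.\tag{19}$$

Then (17) gives

$$|Pw'|\ge(\lambda-o(1))|Pw|,\qquad|w'-Pw'|\le(\lambda_-+o(1))|Pw|,\qquad\Delta'\le C\eta|Pw|.$$

Fix $\eta$ small enough. Then (19) is preserved, and $|Pw|$ grows at each step by a fixed factor greater than 1. Both orbits stay in $B$, so $Pw=0$.

Let $w^*$ be an eigenvector for $\lambda$, extended by zero outside $J$. It is orthogonal to the translations, so $w^*\in\mathcal Z_J$. If $z-\tilde z$ is a multiple of $w^*$, then (19) holds, and hence $z=\tilde z$. So $\mathcal S$ meets each line parallel to $w^*$ at most once. It follows that $\mathcal S\cap\mathcal Z_I$ is null in $\mathcal Z_I$ when $I\supset J$. For other $I$ this intersection is empty.

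*Step 4: conclusion.* By Fubini's theorem, the set

$$\mathcal N=\{z:sz\in\mathcal S\text{ for a set of }s>0\text{ of positive measure}\}$$

is negligible. Suppose that an orbit stays in $B$ from time $t$ onwards. By Step 1, $sz^{t+1}\in\mathcal S$ for all $s$ near 1, so $z^{t+1}\in\mathcal N$. By Lemma 5.1, the initial conditions of such orbits form a null set.

Countably many of the open balls $B$ cover all unstable steady states with at least three clusters. An orbit that converges to one of these states eventually stays in one of those balls. This proves the first assertion. The second follows from Lemma 3.2(d) and Theorem 4.4. □

We call a cloud *tame* if it is a finite mixture of non-degenerate Gaussians, or if its density is semialgebraic with compact support.

**Lemma 5.3.** *For a tame cloud, every orbit converges.*

*Proof.* See Appendix A. □

### 5.3. Large graphs

**Theorem 5.4.** *Fix $m\ge3$ and $K\ge2$. Consider graphs as in Section 2.1, with $n\to\infty$ and $\max_id_i/\min_id_i$ bounded. Assume that $\mu_n$ converges weakly, together with its second moments, to a tame $r$-cloud $\mu$. Start the MMBO scheme from independent uniform labels. Let $R_n^t$ be the $\pi$-measure of the nodes outside the $N_r$ largest clusters after $t$ iterations. Then*

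$$\lim_{t\to\infty}\ \limsup_{n\to\infty}\ \mathbb E\,R_n^t=0.$$

*Proof.* Let $\ell_i$ be the initial label of node $i$. Since $\mu_n$ is centred, the initial moments satisfy

$$\sqrt n\,(z_n^0)_k=\sum_i\sqrt n\,\pi_ix_i\Big(\mathbf 1_{\{\ell_i=k\}}-\frac1K\Big).$$

The vector $\sqrt n\,z_n^0$ is a sum of independent centred vectors. Its covariance is $K^{-1}(I-K^{-1}\mathbf 1\mathbf 1^T)\otimes\Gamma_n$, where $\Gamma_n=n\sum_i\pi_i^2x_ix_i^T$. The numbers $n\pi_i$ are bounded above and below, so $cI\preceq\Gamma_n\preceq CI$ for large $n$. Uniform integrability of $|x|^2$ gives $\max_i\pi_i|x_i|^2\to0$, and hence $\max_i\sqrt n\,\pi_i|x_i|\to0$.

By the Lindeberg theorem, every subsequence has a further subsequence along which $\sqrt n\,z_n^0$ converges in law to a non-degenerate Gaussian on $\mathcal Z$. All these limit laws are bounded by a constant multiple of one fixed Gaussian law $\mathcal G$ on $\mathcal Z$.

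Suppose that states $z_n$ converge to a proper state $z$. Outside a closed $\mu$-null set, the maximising labels then converge locally uniformly. So the $\mu_n$-measures and first moments of the cells converge to those of $z$ under $\mu$, however ties are broken. Thresholding ignores the factor $\sqrt n$. The continuous mapping theorem, applied $t$ times, therefore gives

$$\limsup_{n\to\infty}\mathbb E\,R_n^t\le C\int R^t(z^0)\,d\mathcal G(z^0),$$

where $R^t$ is the corresponding quantity for $\mu$.

By Lemma 5.3 and Theorem 5.2, almost every orbit converges to a steady state with at most $N_r$ clusters. The measures of the other cells tend to zero. Thus $R^t\to0$ almost everywhere, and dominated convergence completes the proof. □

**Remark 5.5.** The initialisation in [17] additionally forces $K$ nodes to have distinct labels. This changes $\sqrt n\,z_n^0$ by $o(1)$, so the theorem applies to it too.

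## 6. Examples

### 6.1. Graphs on which modularity prefers many clusters

The bound is a feature of the scheme and not of modularity. Let $X,Y$ be jointly Gaussian standard vectors in $\mathbb R^m$ with cross-covariance $\rho I$, where $0<\rho<1$. Take nested partitions of $\mathbb R^m$ into sets $V_1,\dots,V_n$ of equal Gaussian measure that generate the Borel sets. Put $\omega_{ij}=\mathbb P(X\in V_i,\,Y\in V_j)$, and fix $\gamma=1$ and $\tau>0$.

The graph is regular, and $D^{-1}W$ is the compression of the Ornstein–Uhlenbeck operator to step functions. That operator is compact, so the compressions converge to it in norm. Its eigenvalues are $1,\rho,\rho^2,\dots$, and the eigenspace of $\rho$ consists of the linear functions. Hence $\lambda_m\to1-\rho$, and $\mu_n$ converges to a single Gaussian.

By Theorem 5.4, the scheme leaves at most $N_1$ clusters in the limit, whatever $\rho$, $m$ and $K$ are. Its modularity is then at most $1-1/N_1$. In contrast, the partition by the signs of $j\le m$ coordinates has limiting modularity

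$$\Big(1-\frac{\arccos\rho}{\pi}\Big)^j-2^{-j}.$$

This is arbitrarily close to 1 when $j$ is large and $\rho$ is close enough to 1. The better partition is determined by the same eigenvectors that the scheme uses.

### 6.2. Well-separated blocks

Every cloud with covariance $I$ arises, up to a dilation, from a sequence of graphs. Take a centred and whitened sample $y_1,\dots,y_n$, and put $\omega_{ij}=1+\varepsilon_n\langle y_i,y_j\rangle$, with $\varepsilon_n>0$ so small that the weights are positive. The coordinates of the $y_i$ are then the eigenvectors $\xi_1,\dots,\xi_m$.

In particular, let $r\ge4$ and $m=r-1$. Let $b_1,\dots,b_r$ be the vertices of a centred regular simplex, and consider $\mu=\frac1r\sum_aN(b_a,\sigma^2I)$.

**Lemma 6.1.** *Let $K\ge r$ and let $z^0$ be a standard Gaussian in $\mathcal Z$. As $\sigma\downarrow0$, with probability at least $1-\binom r2/K-o(1)$, the orbit converges to a stable state with exactly $r$ clusters, whose energies are asymptotically equal.*

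*Proof.* Let $k(a)$ maximise $\langle z_k^0,b_a\rangle$. These labels have the same law as for independent standard Gaussian $z_k^0$. For $a\ne a'$ we have $\langle b_a,b_{a'}\rangle<0$. Slepian's inequality, applied to the score differences, gives $\mathbb P(k(a)=k(a')=k)\le K^{-2}$. So the labels $k(a)$ are distinct with probability at least $1-\binom r2/K$.

On this event, $T(z^0)\to z^\circ$ as $\sigma\downarrow0$, where $z^\circ_{k(a)}=b_a/r$ and the other entries vanish. On any small closed ball about $z^\circ$, the other entries lie in the interior of the simplex spanned by these $r$ entries, and $T\to z^\circ$ uniformly. For small $\sigma$ the orbit therefore stays in the ball, and the other labels die. It converges by Lemma 5.3, and its limit is almost surely stable by Theorem 5.2. □

Thus no bound below $r$ is possible in Theorem 4.4, and the linear order in Theorem 4.6 is optimal.

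**Remark 6.2.** Blocks with $k(a)=k(a')$ are merged in the first iteration. This suggests an explanation for [17, Tables 11 and 12], where ten blocks and ten labels give about seven or eight clusters, each a union of blocks.

## 7. Conclusion and future research

For embeddings that are mixtures of log-concave laws, the number of components bounds the number of clusters that the MMBO scheme can sustain. More labels help to keep distinct components apart (Lemma 6.1), but they cannot push the number of clusters beyond $N_r$. Nor can a different choice of the weights $\alpha_j$ in (1). This holds even when much finer partitions have higher modularity.

Three questions remain open. The first is the true growth of the best bound in Theorem 4.4, which lies between $r$ and $e^{C_0r^2}$. The second is whether the two limits in Theorem 5.4 can be interchanged. The third is to extend the theory to embeddings that concentrate on curved low-dimensional sets, and to the other operators proposed in [17].

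## Appendix A. Proof of Lemma 5.3

We first show that $\Phi$ is definable in an o-minimal expansion of the real field. Convergence then follows by the standard argument of Absil *et al.* [1].

*Semialgebraic densities.* Here $\Phi(z)$ is the volume of the bounded set $\{(x,y):0\le y\le h(x)\varphi(x)\}$, which depends semialgebraically on $z$. By Comte *et al.* [7], such volumes are definable in the o-minimal structure $\mathbb R_{\rm an,exp}$.

*Gaussian mixtures.* We use the Pfaffian closure of the real field, constructed by Speissegger [24]. It is o-minimal and defines the exponential function. Moreover, a smooth function on a definable connected open set is definable in it whenever its gradient is.

Let $F_j(b,\Sigma)=\mathbb P(\xi\le b)$ for $\xi\sim N(0,\Sigma)$ in $\mathbb R^j$, with $\Sigma$ positive definite, and let $F_0=1$. Conditioning on $\xi_i$ expresses $\partial F_j/\partial b_i$ as a one-dimensional Gaussian density times $F_{j-1}$, evaluated at rational functions of $(b,\Sigma)$. By the heat equation, each derivative of $F_j$ in $\Sigma$ is a constant multiple of a second derivative in $b$. Derivatives of definable functions are definable. By induction, each $F_j$ is therefore definable.

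Next let $F(b,\Sigma)=\mathbb E\max_{k\le K}(b_k+\xi_k)$. Its derivative in $b_k$ is the probability that $\xi_l-\xi_k\le b_k-b_l$ for all $l\ne k$. This is $F_{K-1}$ evaluated at linear functions of $(b,\Sigma)$. The heat equation again gives the derivatives in $\Sigma$. So $F$ is definable, and so is its continuous extension to positive semidefinite $\Sigma$. If $Z$ is the matrix with rows $z_k$ and $\nu_a=N(b_a,\Sigma_a)$, then

$$\Phi(z)=\sum_a\vartheta_aF(Zb_a,Z\Sigma_aZ^T),$$

which is definable.

*Convergence.* The orbit is bounded. By Lemma 3.2(c), $\Psi(z^t)$ increases to a limit $\Psi_\infty$. Put $s_t=\Psi_\infty-\Psi(z^t)$. If some $s_t$ is zero, the orbit is constant from then on, so assume that all $s_t$ are positive.

The function $\Psi$ is locally Lipschitz and definable. The Kurdyka–Łojasiewicz inequality [4] therefore provides $s_*>0$ and a continuous, increasing, concave function $\zeta:[0,s_*)\to[0,\infty)$, of class $C^1$ on $(0,s_*)$, such that

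$$\zeta'(\Psi_\infty-\Psi(z))\,|\nabla\Psi(z)|\ge1.$$

This holds at every point of differentiability, in a ball containing the orbit, at which $0<\Psi_\infty-\Psi(z)<s_*$. We have $\nabla\Psi(z^t)=z^{t+1}-z^t$. For large $t$, concavity and Lemma 3.2(c) give

$$\zeta(s_t)-\zeta(s_{t+1})\ge\zeta'(s_t)(s_t-s_{t+1})\ge\tfrac12|z^{t+1}-z^t|.$$

The increments of the orbit are thus summable, and the orbit converges. □
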